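# Equispaced Sampling Gives the Optimal Generalization Capability under Correlated Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sugiyama and Ogawa proved that, under white noise, sample points give the optimal generalization capability in the trigonometric polynomial space exactly when they generate a pseudo orthonormal basis. This paper solves the same problem for stationary correlated noise. We find the exact minimum of the generalization error and all sample points that attain it. For noise with a completely monotone spectrum or covariance, including every power law and the Ornstein–Uhlenbeck process, the result holds for every order and every admissible sample size. For Matérn, rational and Gaussian spectra, it holds once the sample size exceeds a constant that does not depend on the order. Apart from degenerate cases, one of which is white noise, equispaced points are the only optimal ones.

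**Keywords:** pseudo orthonormal basis (PONB), active learning, generalization capability, correlated noise, exact optimal design, Blaschke product, trigonometric polynomial space.

## 1. INTRODUCTION

A *pseudo orthonormal basis* (PONB) is a tight frame with frame bound 1 whose elements have equal norms [1,2]. PONBs describe the optimal sample points for learning a trigonometric polynomial under white noise. This paper determines what takes their place when the noise is correlated.

Sugiyama and Ogawa [1, Theorem 4.1] showed that $M$ samples with white noise of variance $\sigma^2$ give a generalization error of at least $\sigma^2(2N+1)/M$ in the space of order $N$. Equality holds exactly when the normalized sampling functions form a PONB. Later work treats several variables [3] and the existence of such frames, with or without weights, for arbitrary frequency sets [4,5]. For arbitrary noise, randomized designs with error bounds up to constant factors are known [6].

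With correlated noise, the information in the samples is no longer additive, and exact optimal designs are rare. Sacks and Ylvisaker [7] developed a theory of asymptotic optimality as $M\to\infty$. Dette, Pepelyshev and Zhigljavsky [8] proved that the continuous uniform design is optimal for ordinary least squares in trigonometric regression with a periodic covariance. Exact finite designs are known mainly for a constant mean [9,10] and for polynomials of low degree under Markov noise [11]. When $N=0$ and there is no white noise, our problem is that of the best quadrature formula. There the rectangle rule is known to be optimal for periodic Sobolev classes of integer order, by work of Motornyi, Zhensykbaev and others [12], and for related differential operators [13]. We know of no earlier exact solution under correlated noise for general $N$.

We prove that the minimum error is

$$\frac{\sigma^2(2N+1)}{M}+\sum_{|n|\le N}\ \sum_{l\in\mathbf Z}s_{n+lM},$$

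where $(s_k)$ is the spectrum of the correlated part of the noise. The theorem of Ref. 1 is the case $s=0$. Two familiar devices enter the proof: Blaschke products as test functions, as in lower bounds for quadrature in Hardy spaces [14], and the reduction of a completely monotone family to its generators, as in the theory of universal optimality [15]. A stability estimate for weighted power sums then removes the need for complete monotonicity.

## 2. FORMULATION OF LEARNING UNDER CORRELATED NOISE

This section states the learning problem and introduces three classes of noise.

### 2.1. Learning as an Inverse Problem

Let $H$ be the span of $\{e^{inx}\}_{|n|\le N}$ on the circle $\mathbf R/2\pi\mathbf Z$, with $\|f\|^2=\frac1{2\pi}\int|f|^2$. Put $\mu=2N+1$ and let $M\ge\mu$. A target $f\in H$ is observed at points $x_1,\dots,x_M$, not necessarily distinct:

$$y_m=f(x_m)+\zeta(x_m)+\epsilon_m. \tag{1}$$

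The $\epsilon_m$ have mean zero and variance $\sigma^2\ge0$. They are uncorrelated with each other and with the zero-mean process $\zeta$, whose covariance is

$$E\,\zeta(x)\overline{\zeta(x')}=R(x-x'),\qquad R(x)=\sum_{k\in\mathbf Z}s_ke^{ikx},\qquad s_k\ge0,\quad \sum_k s_k<\infty. \tag{2}$$

The process $\zeta$ may also represent a random part of the target that lies outside $H$.

Let $Af=(f(x_m))_{m=1}^M$ be the sampling operator. A linear learning operator $X:\mathbf C^M\to H$ is *unbiased* if $XA=I$. Such an operator exists exactly when $\mathcal N(A)=\{0\}$. Its generalization error is

$$J_G=E\|Xy-f\|^2. \tag{3}$$

### 2.2. Learning Criterion and Noise Model

The projection learning of Ref. 1 selects the unbiased $X$ with the smallest $J_G$. Active learning therefore minimizes $J_G$ jointly over the points and the unbiased operators.

Fix $|n|\le N$ and write the $n$-th Fourier coefficient of $Xy$ as $\sum_m w_me^{-inx_m}y_m$. The complex weights $w_m$ depend on $n$. Put

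$$z_m=e^{ix_m},\qquad a_k=\sum_{m=1}^Mw_mz_m^k. \tag{4}$$

Unbiasedness means that, for each $n$,

$$a_0=1,\qquad a_k=0\quad\text{if }k\ne0\text{ and }|n+k|\le N. \tag{5}$$

Then $J_G=\sum_{|n|\le N}v_n$, where

$$v_n=\sigma^2\sum_m|w_m|^2+\sum_{k\in\mathbf Z}s_{n+k}|a_k|^2 \tag{6}$$

is the variance of the $n$-th coefficient.

The points are *equispaced* if the $z_m$ form a regular $M$-gon. In that case $|a_{lM}|=1$ for all $l$. The best weights are then $w_m=1/M$, which give $X=A^*/M$ and make all other $a_k$ vanish. The resulting values are

$$v_n^*=\frac{\sigma^2}{M}+\sum_{l\in\mathbf Z}s_{n+lM},\qquad J^*=\sum_{|n|\le N}v_n^*. \tag{7}$$

**Definition 2.1.** *We consider three classes of spectra.*

**(A)** *There are nonnegative measures $\nu_+,\nu_-$ on $(0,1)$ and $\eta$ on $(0,\infty)$ such that*

$$s_{\pm k}=\int r^k\,d\nu_\pm(r)+\int\frac{d\eta(\lambda)}{k^2+\lambda^2}\qquad\text{for all }k>N. \tag{8}$$

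**(B)** *$s_k>0$ for $k\neq0$, and each of $s_k$ and $s_{-k}$ has, as $k\to\infty$, a finite expansion*

$$\sum_{j\ge0}\gamma_jk^{-\alpha_j}+o(k^{-\alpha_0-2}),\qquad \gamma_0>0,\quad 1<\alpha_0<\alpha_1<\cdots. \tag{9}$$

**(C)** *$s_k=s_{-k}>0$ for $k\ge1$, and $s_{k+1}/s_k\to0$.*

Class (A) contains $|k|^{-\alpha}$ for every real $\alpha>1$, and $r^{|k|}$ for $0<r<1$. By Bernstein's theorem [16], it also contains the spectrum of $R(x)=\sum_j\phi(|x+2\pi j|)$ for every bounded, integrable, completely monotone $\phi$. The choice $\phi(t)=e^{-\lambda t}$ gives the periodic Ornstein–Uhlenbeck process.

Class (B) contains all Matérn spectra $(k^2+\lambda^2)^{-\beta}$ with $\beta>1/2$, and all positive summable rational spectra. Class (C) contains the Gaussian spectra $e^{-\tau k^2}$.

## 3. PSEUDO ORTHONORMAL BASES AND WEIGHTED POWER SUMS

In this section the $w_m$ are arbitrary complex numbers with sum 1, and $a_k$ is given by eq.(4). Define polynomials $Q$ and $P$, with $\deg P<M$, by

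$$Q(z)=\prod_{m=1}^M(1-z_mz)=\sum_{j=0}^Mq_jz^j,\qquad F(z)=\sum_{m=1}^M\frac{w_m}{1-z_mz}=\frac{P(z)}{Q(z)}.$$

Thus $F=\sum_{k\ge0}a_kz^k$ for $|z|<1$, and $F=-\sum_{k\ge1}a_{-k}z^{-k}$ for $|z|>1$. Since $|z_m|=1$ and $Q(1/z_m)=0$, we have

$$q_0=1,\qquad |q_j|=|q_{M-j}|,\qquad \sum_{j=0}^Mq_ja_{k-j}=0\quad(k\in\mathbf Z). \tag{10}$$

Put $\delta=\sum_{0<j<M}|q_j|$. The points are equispaced exactly when $\delta=0$.

We say that the points *generate a PONB* if $A^*A=MI$, which is the condition of Ref. 1. The off-diagonal entries of $A^*A$ are the sums $p_k=\sum_mz_m^k$ with $0<|k|\le2N$. Since $\log Q=-\sum_{k\ge1} p_kz^k/k$, we have the following.

**Proposition 3.1.** *The points generate a PONB if and only if $q_1=\dots=q_{2N}=0$.*

For $r>0$ define

$$P_r(z)=\sum_{j=0}^{M-1}c_j(r)q_jz^j,\qquad c_j(r)=\frac{1-r^{M-j}}{1-r^M},\qquad c_j(1)=1-\frac jM.$$

Equal weights give $P=P_1$. For $0<r<1$ put

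$$\Delta_\pm(r)=\sum_{k\ge1}r^k|a_{\pm k}|^2-\frac{r^M}{1-r^M}.$$

**Lemma 3.2.** *Let $0<r<1$ and $(P-P_r)/Q=\sum_{k\ge1}d_kz^k$ for $|z|<1$. Then*

$$\Delta_+(r)=\sum_{k\ge1}r^k|d_k|^2. \tag{11}$$

*Hence $\Delta_+(r)\ge0$, with equality if and only if $P=P_r$. Likewise $\Delta_-(r)\ge0$, with equality if and only if $P=P_{1/r}$. If $P_r=P_{r'}$ for two distinct positive numbers $r,r'$, then the points are equispaced.*

Moving the points away from a regular polygon can reduce the aliasing terms $|a_{lM}|^2$. The next two lemmas bound this gain.

**Lemma 3.3.** *If $\delta\le\varepsilon$ and $|a_k|\le\varepsilon$ for $0<k<M$, then $1-|a_{lM}|^2\le4l^2\varepsilon^2$ for all $l\ge1$.*

**Lemma 3.4.** *There is an absolute constant $C$ such that, for all $l\ge1$,*

$$1-|a_{lM}|^2\le Cl^2M^2\int_1^4\Delta_+(e^{-t/M})\,dt.$$

Replacing $z_m$ by $\overline{z_m}$ gives the corresponding statements for negative indices. For Markov noise we need one more inequality. Given $\lambda>0$, put

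$$\varphi_n(h)=\frac{\cosh\lambda h-\cos nh}{\sinh\lambda h},\qquad\varphi_n(0)=0.$$

**Lemma 3.5.** *Let $h_1,\dots,h_M\ge0$ have sum $2\pi$, and let $p\ge0$ be an integer with $2p+1\le M$. Then*

$$\sum_{|n|\le p}\sum_{m=1}^M\varphi_n(h_m)\le M\sum_{|n|\le p}\varphi_n(2\pi/M).$$

*For $p=0$, equality requires all $h_m$ to be equal.*

All lemmas and theorems are proved in Appendix A.

## 4. ACTIVE LEARNING UNDER CORRELATED NOISE

We first give the minimum of the generalization error.

**Theorem 4.1.** *Let $N\ge0$, $M\ge2N+1$ and $\sigma\ge0$. Assume that the spectrum is in class (A), or that it is in class (B) or (C) and $M\ge M_0$. Here $M_0$ depends only on the spectrum, and not on $N$ or $\sigma$. Then all sample points and all unbiased learning operators satisfy*

$$J_G\ \ge\ J^*=\frac{\sigma^2(2N+1)}M+\sum_{|n|\le N}\sum_{l\in\mathbf Z}s_{n+lM}. \tag{12}$$

*Equispaced points with $X=A^*/M$ attain equality. In classes (B) and (C), and in class (A) with $\eta=0$, we also have $v_n\ge v_n^*$ for each $n$.*

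Call the points *optimal* if some unbiased $X$ attains $J^*$. In class (A), let $S\subset(0,\infty)$ consist of the support of $\nu_+$ in $(0,1)$, the reciprocals of the support of $\nu_-$ in $(0,1)$, and the number 1 if $\sigma>0$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following statements hold.*

1. *In classes (B) and (C), and in class (A) if $\eta\ne0$ or $S$ has at least two elements, the points are optimal if and only if they are equispaced.*
2. *If $\eta=0$ and $S=\{1\}$, the points are optimal if and only if they generate a PONB.*
3. *If $\eta=0$ and $S=\{r\}$ with $r\ne1$, the points are optimal if and only if they are distinct and generate a PONB.*

In the remaining case, $\eta=0$ and $S=\emptyset$, the noise lies in $H$ and every unbiased operator has the same error. Statement 2 contains the theorem of Sugiyama and Ogawa. Statement 1 applies to every real process in class (A) with some spectral mass outside $[-N,N]$.

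Lemma 3.2 explains why PONBs give way to equispaced points. Each geometric component of the noise has its own best weights, described by $P_r$, and white noise corresponds to $r=1$. For one component, unbiasedness forces only $q_1,\dots,q_{2N}$ to vanish. Two different components can be suppressed optimally at the same time only if all of $q_1,\dots,q_{M-1}$ vanish. The resulting points and learning operator require no knowledge of the spectrum.

For Gaussian noise, the bound extends to all learning methods.

**Corollary 4.3.** *In the setting of Theorem 4.1, let the noise be Gaussian, either real or circularly symmetric. Let each $x_m$ be chosen from the earlier observations, possibly at random, and let $f_0$ be any estimator. Then $\sup_{f\in H}E\|f_0-f\|^2\ge J^*$.*

## 5. EXAMPLES

We compare two sampling schemes, and then show that the assumptions on the spectrum cannot simply be dropped.

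**Repeated sampling.** Ref. 1 gives two schemes that are both optimal under white noise: $M$ equispaced points, and $\mu$ equispaced points each used $M/\mu$ times. Under model (1), the second has minimum error $\sigma^2\mu/M+\sum_ks_k$. Take $N=3$, $M=21$ and $\sigma=1$, as in the simulation of Ref. 1, and add the spectrum $s_k=k^{-2}$ for $|k|>3$. Repeated sampling gives $0.901$, whereas $J^*=0.387$.

**A convex decreasing spectrum is not enough.** Let $\sigma=0$, $M=2\mu$ and $s_k=\max(3\mu-|k|,0)$. Then $R(x)=\sin^2(3\mu x/2)/\sin^2(x/2)$. Two regular $\mu$-gons offset by $2\pi/(3\mu)$ generate a PONB. On these points the noise is white with variance $9\mu^2$, so their error is $9\mu^2/2$. For every $N$ this is smaller than $J^*=5\mu^2-N(N+1)$.

**The remainder in eq.(9) is sharp.** The symbol $o$ cannot be replaced by $O$. Let $N=0$ and $\sigma=0$. Put $s_k=k^{-4}$ for odd $k$, and $s_k=k^{-4}+20k^{-6}$ for even $k\ne0$. For even $M\ge4$ and $\theta_m=2\pi m/M$, take

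$$x_m=\theta_m+\varepsilon\sin\theta_m,\qquad w_m=(1+\varepsilon\cos\theta_m)/M.$$

To second order in $\varepsilon$, we have $|a_u|^2=1-u^2\varepsilon^2/2$ and $|a_{u\pm1}|^2=u^2\varepsilon^2/4$ for $u\in M\mathbf Z$, and the other $|a_k|^2$ vanish. Since $\sum k^2s_k<\infty$, eq.(6) may be differentiated twice term by term. This gives

$$J_G=J^*+\frac{\varepsilon^2}4\sum_{u\in M\mathbf Z}u^2(s_{u+1}+s_{u-1}-2s_u)+o(\varepsilon^2).$$

The quantity $u^6\big((u+1)^{-4}+(u-1)^{-4}-2u^{-4}\big)$ is a power series in $u^{-2}$ with positive coefficients, and is below $26<40$ at $u=4$. Every term with $u\ne0$ is therefore negative. Equispaced points are not optimal for any even $M\ge4$.

## 6. CONCLUSION

We determined the minimum generalization error and all optimal sample points in the trigonometric polynomial space for three classes of stationary noise. The PONB condition is the answer for a single white or one-sided geometric component. In every other nontrivial case treated here, only equispaced points are optimal. Our proofs leave open the sample sizes $M<M_0$ for Gaussian spectra and for Matérn spectra with $\beta>1$.

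## APPENDIX A. PROOFS

### A.1. Lemma 3.2

Consider the rescaled Blaschke product

$$G(z)=\prod_{m=1}^M\frac{r-z_mz}{1-z_mz}=\frac{r^MQ(z/r)}{Q(z)}=\sum_{k\ge0}g_kz^k.$$

It satisfies $g_0=r^M$, and $|G|^2=r^M$ on $|z|=\sqrt r$. Moreover,

$$\sum_{k\ge0}r^ka_k\overline{g_k}=\sum_mw_m\overline{G(r\overline{z_m})}=0.$$

Removing the terms $k=0$ from this identity and from Parseval's equality, we get

$$\sum_{k\ge1}r^ka_k\overline{g_k}=-r^M,\qquad \sum_{k\ge1}r^k|g_k|^2=r^M(1-r^M).$$

Since $P_r/Q=(1-G)/(1-r^M)$, we have $d_k=a_k+g_k/(1-r^M)$. Expanding $|d_k|^2$ gives eq.(11).

Now replace $z_m$ by $\overline{z_m}$ and $z$ by $1/z$. This changes $F(z)$ into $1-F(z)$ and $G(z)$ into $Q(rz)/Q(z)$. Hence $\Delta_-(r)\ge0$, with equality exactly when

$$P(z)=\frac{Q(rz)-r^MQ(z)}{1-r^M}=P_{1/r}(z).$$

Finally, let $0<j<M$ and $u=1-j/M$. Then $c_j(e^{-t/M})=\int_0^ue^{-ty}dy\big/\int_0^1e^{-ty}dy$, so

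$$\frac{d}{dt}c_j(e^{-t/M})=\frac{\int_0^u\int_u^1(y'-y)e^{-t(y+y')}\,dy'\,dy}{\big(\int_0^1e^{-ty}dy\big)^2}>0\qquad(t\in\mathbf R). \tag{13}$$

Thus $P_r=P_{r'}$ with $r\ne r'$ forces $q_j=0$ for all such $j$. □

### A.2. Lemma 3.3

The claim is trivial if $l\varepsilon>1/2$, so assume $l\varepsilon\le1/2$. By eq.(10),

$$\big||a_k|-|a_{k-M}|\big|\le\varepsilon\max_{k-M<j<k}|a_j|. \tag{14}$$

Let $B=\max_{0\le k\le lM}|a_k|$. At most $l$ applications of eq.(14) give $B\le1+l\varepsilon B$, so $B\le2$.

If $0<k<lM$ and $M\nmid k$, at most $l-1$ applications give $|a_k|\le\varepsilon+2(l-1)\varepsilon\le2l\varepsilon$. For $k=M,2M,\dots,lM$, only such indices occur on the right of eq.(14). Hence $|a_{lM}|\ge1-2l^2\varepsilon^2$. The claim follows from $1-t^2\le2(1-t)$. □

### A.3. Lemma 3.4

Fix $t\in[1,2]$. Put $r=e^{-t/M}$, $r'=e^{-(t+2)/M}$ and $\Lambda=(\Delta_+(r)+\Delta_+(r'))^{1/2}$. We work with power series modulo $z^M$ and with the $\ell^1$ and $\ell^2$ norms of their coefficients.

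Since $r^k\ge e^{-4}$ for $k<M$, eq.(11) gives $\|(P-P_r)/Q\|_2\le e^2\Lambda$. The same holds for $r'$. As $\|Q\|_1=1+\delta$, Young's inequality gives

$$\|P_r-P_{r'}\|_2\le2e^2\Lambda(1+\delta).$$

On $[0,4]$, the derivative in eq.(13) is at least $e^{-8}u(1-u)/2$. Therefore

$$|c_j(r)-c_j(r')|^{-1}\le e^8M\Big(\frac1j+\frac1{M-j}\Big)\qquad(0<j<M).$$

The right-hand side has $\ell^2$ norm at most $3e^8M$. By the Cauchy–Schwarz inequality, $\delta\le C_1M\Lambda(1+\delta)$ with $C_1=6e^{10}$.

Suppose that $C_1M\Lambda\le1/3$. Then $\delta\le\frac32C_1M\Lambda\le\frac12$. Since $0\le c_j(r)\le1$, we have $\|(P_r-Q)/Q\|_1\le\delta/(1-\delta)\le2\delta$. The decomposition

$$F-1=\frac{P-P_r}Q+\frac{P_r-Q}Q$$

now gives $|a_k|\le e^2\Lambda+2\delta\le4C_1M\Lambda$ for $0<k<M$. By Lemma 3.3,

$$1-|a_{lM}|^2\le64C_1^2l^2M^2\Lambda^2.$$

This inequality is trivial when $C_1M\Lambda>1/3$. Integrating it over $t\in[1,2]$ completes the proof. □

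### A.4. Lemma 3.5

For $p=0$, the function $\varphi_0(h)=\tanh(\lambda h/2)$ is strictly concave. Let $p\ge1$, and put $b=2\pi/(2p+1)$ and

$$D(h)=\frac{\sin((2p+1)h/2)}{(2p+1)\sin(h/2)},\qquad W=1-D,\qquad \Psi(h)=\frac{\cosh\lambda h-D(h)}{\sinh\lambda h}.$$

Then $\Psi$ is the mean of the $\varphi_n$ over $|n|\le p$. Since $2\pi/M\le b$, it suffices to show that, on $[0,2\pi]$, $\Psi$ lies below its tangent at each point of $(0,b]$.

*Concavity on $(0,b]$.* The function $W(h)/h$ is the mean of $\int_0^{|n|}\sin(th)\,dt$. It is concave on $(0,b]$ because $pb<\pi$. We have $W(b)=1$ and

$$c:=W'(b)=\frac1{2\sin(b/2)}\ge\frac1b.$$

So $W(h)/h$ has a nonnegative derivative at $b$, and hence on all of $(0,b]$. On this interval, therefore,

$$0\le W\le1,\qquad hW'\ge W,\qquad h^2W''\le2hW'-2W.$$

Write $y=\lambda h$, so that $\Psi=\tanh(y/2)+W/\sinh y$. Differentiating twice and using $y\le\sinh y$, we obtain

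$$\begin{aligned}h^2\sinh y\;\Psi''&=h^2W''-2y\coth y\cdot hW'+\frac{2y^2\coth y}{\sinh y}W-y^2\tanh^2(y/2)(1-W)\\&\le-2(y\coth y-1)(hW'-W)\le0.\end{aligned}$$

*The interval $[b,2\pi]$.* Here $-D(h)\le c(h-b)$. For $h\le2\pi-b$, this follows from $|\sin((2p+1)h/2)|\le(2p+1)(h-b)/2$ and $\sin(h/2)\ge\sin(b/2)$. For larger $h$, it follows from $D(h)\ge0$. Since $c\ge\lambda/\sinh\lambda b$,

$$\begin{aligned}\Psi(h)-\Psi(b)&=\frac1{\sinh\lambda h}\Big(-D(h)-\frac{\sinh\lambda(h-b)}{\sinh\lambda b}\Big)\\&\le\frac{h-b}{\sinh\lambda b}\Big(c-\frac\lambda{\sinh\lambda b}\Big)=(h-b)\Psi'(b).\end{aligned}$$

Together with concavity on $(0,b]$, this proves the tangent property. □

### A.5. Theorem 4.1

Attainment was shown in Section 2.2. Let $\chi_k$ be 1 if $M\mid k$ and 0 otherwise. By eqs.(6) and (7),

$$v_n-v_n^*=\sigma^2\Big(\sum_m|w_m|^2-\frac1M\Big)+T_++T_-,\qquad T_\pm=\sum_{k\ge1}s_{n\pm k}\big(|a_{\pm k}|^2-\chi_k\big). \tag{15}$$

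The expression in the first parentheses is nonnegative, and vanishes only for equal weights. By eq.(5) and $2N<M$, the terms of $T_\pm$ with $|n\pm k|\le N$ vanish whatever the value of $s_{n\pm k}$.

**Class (A).** The sums $T_\pm$ are linear in the spectrum. The $a_k$ are bounded and the spectrum is summable, so Fubini's theorem lets us treat each integrand of eq.(8) separately. The component $r^k$ on the positive side contributes $r^n\Delta_+(r)$ to $T_+$. On the negative side it contributes $r^{-n}\Delta_-(r)$ to $T_-$. Both are nonnegative by Lemma 3.2.

It remains to prove eq.(12) for $\sigma=0$ and $s_k=1/(k^2+\lambda^2)$, $k\in\mathbf Z$. Let $h_1,\dots,h_M\ge0$ be the gaps between consecutive points. Let $g$ be the continuous function that agrees with $e^{inx}$ at the points and solves $g''=\lambda^2g$ in each gap. Integration over the gaps gives

$$I_n:=\sum_k(k^2+\lambda^2)|\hat g(k)|^2=\frac1{2\pi}\int\big(|g'|^2+\lambda^2|g|^2\big)=\frac\lambda\pi\sum_m\varphi_n(h_m).$$

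We have $1=\sum_mw_me^{-inx_m}g(x_m)=\sum_k\hat g(k)a_{k-n}$. The Cauchy–Schwarz inequality therefore gives $v_n\ge1/I_n$. On the other hand, Poisson summation gives

$$v_n^*=\sum_l\frac1{(n+lM)^2+\lambda^2}=\frac1{I_n^*},\qquad I_n^*:=\frac{\lambda M}\pi\varphi_n(2\pi/M).$$

This is even in $n$ and strictly decreasing for $0\le n\le N$. Hence $(v_n^*)^2=\sum_{p=|n|}^N\beta_p$ with all $\beta_p>0$. By the convexity of $1/t$ and Lemma 3.5,

$$J_G-J^*\ge\sum_{|n|\le N}(v_n^*)^2(I_n^*-I_n)=\sum_{p=0}^N\beta_p\sum_{|n|\le p}(I_n^*-I_n)\ge0. \tag{16}$$

**Class (B).** We treat $T_+$. Reflection gives the same conclusion for $T_-$. Write $\alpha=\alpha_0$ and $\gamma=\gamma_0/(2\Gamma(\alpha))$. With $C$ from Lemma 3.4, choose $\kappa>0$ such that

$$2^{\alpha+3}C\kappa\sum_{l\ge1}l^{-\alpha}\le\tfrac12e^{-2}\gamma. \tag{17}$$

Define

$$\psi(t)=\sum_j\frac{\gamma_jt^{\alpha_j-1}}{\Gamma(\alpha_j)}-\frac{\kappa t^{\alpha+1}}{\Gamma(\alpha+2)},\qquad \rho_k=s_k-\int_0^{t_0}\psi(t)e^{-kt}dt\quad(k\ge1),$$

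where $t_0>0$ is so small that $\psi(t)\ge\gamma t^{\alpha-1}$ on $(0,t_0]$. The integral over $(t_0,\infty)$ is exponentially small in $k$, so eq.(9) gives

$$\rho_k=(\kappa+o(1))k^{-\alpha-2}.$$

Thus only finitely many $\rho_k$ are negative. As $t_0$ decreases to zero, each $\rho_k$ increases to $s_k>0$. We may therefore fix $t_0$ with $\rho_k\ge0$ for all $k\ge1$. Choose $M_0\ge4/t_0$ such that $\rho_k\le2\kappa k^{-\alpha-2}$ for $k\ge M_0/2$. These choices depend only on the spectrum.

Let $M\ge M_0$ and $\Theta=\int_1^4\Delta_+(e^{-t/M})dt$. Dropping the nonnegative terms $\rho_{n+k}|a_k|^2$ with $M\nmid k$, we get

$$T_+\ge\int_0^{t_0}\psi(t)e^{-nt}\Delta_+(e^{-t})\,dt-\sum_{l\ge1}\rho_{n+lM}\big(1-|a_{lM}|^2\big).$$

The integrand is nonnegative. Since $|n|<M/2$, the integral over $[1/M,4/M]$ is at least $e^{-2}\gamma M^{-\alpha}\Theta$. Since $n+lM\ge lM/2$, Lemma 3.4 bounds the sum by

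$$\sum_{l\ge1}2\kappa(lM/2)^{-\alpha-2}\,Cl^2M^2\Theta.$$

Eq.(17) now gives

$$T_+\ge\tfrac12e^{-2}\gamma M^{-\alpha}\Theta\ge0. \tag{18}$$

**Class (C).** By reflection, assume $n\ge0$. Put

$$U=\sum_{M\nmid k}s_{n+k}|a_k|^2,\qquad \omega(K)=\sum_{0<|j|<K}\frac1{s_j}.$$

Then

$$v_n-v_n^*\ge U-\sum_{l\ne0}s_{n+lM}\big(1-|a_{lM}|^2\big). \tag{19}$$

The recursion $s_{K+1}\omega(K+1)=(s_{K+1}/s_K)(s_K\omega(K)+2)$ shows that $s_K\omega(K)\to0$.

*The terms $l\ne-1$.* Let $\varepsilon_1=\sum_{0<|k|<M}|a_k|$. A term with $n+k=0$ vanishes by eq.(5), so the Cauchy–Schwarz inequality gives $\varepsilon_1^2\le U\omega(M+n)$. By eq.(10),

$$q_k=-\sum_{j\ne k}q_ja_{k-j}\qquad(0<k<M). \tag{20}$$

Summing absolute values gives $\delta\le(2+\delta)\varepsilon_1$. If $\varepsilon_1\le1/2$, then $\delta\le4\varepsilon_1$, and Lemma 3.3 in both directions gives

$$1-|a_{lM}|^2\le64l^2\varepsilon_1^2\qquad(l\ne0).$$

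This is also true, trivially, if $\varepsilon_1>1/2$.

Take $M_0$ so large that $s_{k+1}\le s_k/2$ for $k\ge M_0$. For $l\notin\{0,-1\}$ we have $|n+lM|\ge M+n+\max(|l|-2,0)$, and hence $s_{n+lM}\le2^{2-|l|}s_{M+n}$. These terms of the sum in eq.(19) total at most $C_2s_{M+n}\omega(M+n)U$, with $C_2$ absolute.

*The term $l=-1$.* Put $L=M-n-N$ and

$$\varepsilon_2=\sum_{-M<k<L,\ k\ne0}|a_k|,\qquad \delta_2=\sum_{0<j<L}|q_j|=\sum_{M-L<j<M}|q_j|.$$

The indices in $\varepsilon_2$ satisfy $|n+k|<M-n$, so $\varepsilon_2^2\le U\omega(M-n)$.

By eq.(5), $a_{-j}=0$ for $0<j\le M-L$. For $0<k<L$, only indices $j<L$ or $j>M-L$ therefore contribute to eq.(20). Summing over these $k$ gives $\delta_2\le(2+2\delta_2)\varepsilon_2$. Eq.(10) with $k=0$ gives $|a_{-M}|\ge1-\delta_2\varepsilon_2$. If $\varepsilon_2\le1/4$, then $\delta_2\le4\varepsilon_2$, and so

$$1-|a_{-M}|^2\le16\varepsilon_2^2.$$

Again this is trivial for larger $\varepsilon_2$. The term $l=-1$ is thus at most $16s_{M-n}\omega(M-n)U$.

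Since $M\pm n>M/2$ and $s_K\omega(K)\to0$, we can enlarge $M_0$, independently of $n$ and $N$, so that

$$v_n-v_n^*\ge U/2\ge0. \tag{21}$$

□

### A.6. Theorem 4.2

Suppose that $J_G=J^*$. In class (B), eq.(18) gives $\Theta=0$, so the points are equispaced by Lemma 3.2. In class (C), eq.(21) gives $U=0$, hence $\varepsilon_1=0$ and $\delta=0$. In class (A) with $\eta\ne0$, equality holds in eq.(16) for some $\lambda$. Its term $p=0$ forces equal gaps.

Now let the spectrum be in class (A) with $\eta=0$. Eq.(15), Lemma 3.2 and the continuity of $\Delta_\pm$ show that, for every $n$, we have $P=P_r$ for all $r\in S$. If $S$ has at least two elements, the points are equispaced. This completes statement 1.

Let $S=\{r\}$. Eq.(5) with $n=-N$ gives $P_r\equiv Q\pmod{z^{2N+1}}$. Since $c_j(r)\ne1$ for $j\ge1$, we get $q_1=\dots=q_{2N}=0$, so the points generate a PONB. If $r\ne1$, then

$$F(z)=\frac{1-r^MQ(z/r)/Q(z)}{1-r^M}.$$

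The zeros of $Q(z/r)$ lie off the unit circle, and $F$ has only simple poles. Hence the points are distinct.

Conversely, let the points generate a PONB. If $r=1$, equal weights are unbiased and attain $J^*$. If $r\ne1$ and the points are distinct, define the weights by the partial fraction expansion of $P_r/Q$. Proposition 3.1 and eq.(10) give

$$P_r\equiv Q\pmod{z^{2N+1}},\qquad \deg P_r\le M-2N-1.$$

The expansions of $F$ at zero and at infinity then show that $a_0=1$ and $a_k=0$ for $0<|k|\le2N$. These weights satisfy eq.(5) for every $n$, and they attain $J^*$ by Lemma 3.2. □

### A.7. Corollary 4.3

Give $f$ an independent centered Gaussian prior with covariance $\tau I$, where $\tau>J^*$. If the noise is real, place the prior on the real-valued elements of $H$. Write $\xi=y-Af$. For fixed points, the Bayes estimator is a linear operator $X$, extended complex-linearly in the real case. Its risk is

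$$\tau\|XA-I\|_{\mathrm{HS}}^2+E\|X\xi\|^2.$$

If this is at most $J^*$, then $\|XA-I\|\le b:=\sqrt{J^*/\tau}<1$. The operator $(XA)^{-1}X$ is then unbiased, so Theorem 4.1 gives $E\|X\xi\|^2\ge(1-b)^2J^*$. Thus every fixed design has Bayes risk at least $(1-b)^2J^*$.

We finish with the standard argument for adaptive Gaussian observations [17]. Conditioning on one observation at a time shows that the posterior law under sequential sampling equals the posterior law for the realized points, treated as fixed. Its covariance depends only on those points. Hence every sequential method also has Bayes risk at least $(1-b)^2J^*$. The supremum over $f$ is at least the Bayes risk, and letting $\tau\to\infty$ proves the claim. □
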